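# Arc Consistency or NP-Completeness: A Dichotomy for Concept Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept sketch is a description logic concept with holes, to be completed from labeled examples. Which sketches make this task easy, and which make it hard? The known lower bounds do not say, because they stem from size limits on the fillers. We lift these limits and classify all $\mathcal{ALC}$ sketches. For every sketch in the sense of Wu et al. [2026], either one polynomial-time procedure, arc consistency, decides whether a fitting completion exists, or the problem is NP-complete. The case that applies can be computed from the sketch. We then locate the limits of this dichotomy. If a hole may be repeated at a single role depth, every sketch is still in P or NP-complete, but sketches now express all finite-template constraint satisfaction problems, and arc consistency no longer suffices. If holes may be shared between two depths, sketches express every problem in NP, so no dichotomy exists unless P = NP. Finally, for sketches without repeated or constructor holes, minimizing the number of misclassified examples is either solved by majority vote or NP-hard to approximate within any constant factor.

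## 1 INTRODUCTION

Concept learning in description logics (DLs) seeks a concept that separates positive from negative examples [Lehmann and Hitzler, 2010]. Wu et al. [2026] recently proposed that the user contribute a *sketch*: a partial $\mathcal{ALC}$ concept whose holes stand for unknown subconcepts and constructors. Their proposal follows program sketching [Solar-Lezama et al., 2006] and specification sketching for linear temporal logic (LTL) [Lutz et al., 2023]. They show that a sketch reduces the number of examples needed, and they report faster solving.

A user who writes a sketch also chooses a computational problem, and little is known about that choice. Wu et al. bound the size of each filler, and they prove NP-completeness and W[2]-hardness. Both lower bounds rest on the size bound. Without it, their hard sketches are equivalent to a bare hole, for which fitting takes polynomial time [Funk et al., 2025]. To isolate the effect of the sketch, we fix the sketch, leave the fillers unrestricted, and take the examples as input. This is the DL counterpart of the sketch existence problem, which Lutz et al. [2023] placed in NP for LTL. It asks whether the data refute the expert's assumption, and it decides whether a search through increasing size bounds will ever succeed.

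Small changes to a sketch turn out to matter. Fitting is polynomial for $\exists r.X\sqcap\forall s.Y$. It is NP-complete for $\exists r.X\sqcap\exists s.Y$, which is the shape of the running example of Wu et al. Expert knowledge can thus turn an easy fitting problem into a hard one.

Classifying problems one by one is an established method in neighboring areas. Every finite-template constraint satisfaction problem (CSP) is in P or NP-complete [Feder and Vardi, 1998, Bulatov, 2017, Zhuk, 2020]. Through CSPs, dichotomies and non-dichotomies have been obtained for ontology-mediated queries [Bienvenu et al., 2014, Lutz and Wolter, 2017], and queries with closed roles can express all of NP [Lutz et al., 2019]. For fitting, Funk et al. [2025] and ten Cate [2026] study languages given by sets of connectives, and Benedikt and Mansutti [2026] study fixed formulas whose unknowns are elements of an infinite structure. To our knowledge, no classification of sketches was known.

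The CSP dichotomy does not apply to sketches directly. Each element of an interpretation has one set of successors, so it heads exactly one constraint, whereas a CSP variable may head many. The constraints also have unbounded arity. We remove the first obstacle with a template whose values are *sets* of types. We then turn the second to our advantage. When no hole is repeated, every successor can be duplicated by a *neutral* copy that its parent does not notice. Neutral copies convert cyclic polymorphisms, which characterize tractability [Barto and Kozik, 2012], into totally symmetric operations, which underlie arc consistency [Feder and Vardi, 1998, Dalmau and Pearson, 1999].

**Contributions.**

1. **Dichotomy.** For every sketch in the language of Wu et al., with all three hole types, fitting is decided by arc consistency or is NP-complete. The classification is effective (Theorem 3.4).
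2. **Shared holes.** A P versus NP-complete dichotomy persists when holes are repeated at one depth, and there it contains the full CSP dichotomy (Theorem 6.1 and Proposition 6.2). Unless P = NP, it fails when holes are shared between depths 0 and 1 (Theorem 6.3).
3. **Noise.** Wu et al. leave fitting under noise as future work. We prove a dichotomy for error minimization when all holes stand for subconcepts (Theorem 7.1).

## 2 PRELIMINARIES

We use the standard syntax and semantics of $\mathcal{ALC}$ [Baader et al., 2017]. As in Wu et al. [2026], interpretations are finite and explicitly given, and there is no TBox. The finite set $\Sigma_R$ of role names is fixed together with the sketch. The data may use any concept names.

A *sample* is a triple $S=(\mathcal I,P,N)$ with $P,N\subseteq\Delta^{\mathcal I}$. Examples from several interpretations are combined by disjoint union. A concept $C$ *fits* $S$ if $P\subseteq C^{\mathcal I}$ and $N\cap C^{\mathcal I}=\emptyset$. We allow $P\cap N\neq\emptyset$, in which case nothing fits.

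A *template* $\mathbb B$ is a finite set $B$ with a possibly infinite family of relations. An *instance* is a finite set of constraints $R(x_0,\dots,x_n)$, and a *solution* assigns values in $B$ to the variables so that all constraints hold. Nonempty lists $\Lambda(x)\subseteq B$ are *arc consistent* if, for each constraint and each position $j$, every value in $\Lambda(x_j)$ occurs at position $j$ of a tuple in $R\cap\prod_l\Lambda(x_l)$.

A *polymorphism* is an operation $f:B^p\to B$ that preserves each relation when applied coordinatewise. An operation is *cyclic* if $p\ge2$ and it is invariant under cyclic shifts of its arguments. It is *totally symmetric* if its value depends only on the set of its arguments.

**Proposition 2.1** (CSP dichotomy). *Let $\mathbb B$ be a template.*

*(a) If $\mathbb B$ has a cyclic polymorphism, it has one of every prime arity $p>|B|$* [Barto and Kozik, 2012].

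*(b) If $\mathbb B$ has finitely many relations and no cyclic polymorphism, then $\mathrm{CSP}(\mathbb B)$ is NP-complete* [Bulatov et al., 2005, Barto and Kozik, 2012].

*(c) If $\mathbb B$ has finitely many relations and a cyclic polymorphism, then its instances can be decided, and solutions found, in polynomial time* [Bulatov, 2017, Zhuk, 2020].

These results are often stated for cores. A template and its core have the same CSP and have cyclic polymorphisms of the same arities.

## 3 FITTING A FIXED SKETCH

A *sketch* is an $\mathcal{ALC}$ concept that may contain three types of holes. Type-0 holes $X,Y,\dots$ stand for concepts. Type-1 holes stand for one of $\mathrm{id},\neg,\exists r,\forall r$, and Type-2 holes stand for $\sqcap$ or $\sqcup$. A *completion* fills all holes, treating all occurrences of a hole alike. A *resolution* fills only the Type-1 and Type-2 holes, so a sketch has finitely many resolutions.

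The *depth* of an occurrence is the number of quantifiers above it. A sketch is *layered* if, in each resolution, all occurrences of any one hole have the same depth. It is *read-once* if no hole occurs twice. The sketches of Wu et al. [2026] are exactly the read-once ones. Concept and role names may always be repeated.

**Definition 3.1** (Fitting problem). For a sketch $\psi$, the problem $\mathrm{Fit}(\psi)$ asks whether some completion of $\psi$ fits a given sample.

A *valuation* assigns a subset of $\Delta^{\mathcal I}$ to each Type-0 hole. A sample is *solvable* for a resolution $\varphi$ if some valuation makes $\varphi$ true on $P$ and false on $N$. The next lemma is a standard bisimulation argument.

**Lemma 3.2** (Valuations). *A completion of $\varphi$ fitting $S$ exists if and only if the bisimulation quotient of $S$ is solvable for $\varphi$. From any valuation of the quotient, a completion inducing it can be computed in polynomial time, with common subconcepts shared.*

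*Proof.* The quotient map preserves all concepts, so a fitting completion induces a solving valuation. Conversely, partition refinement computes the quotient in at most $|\Delta^{\mathcal I}|$ rounds. The initial classes are defined by conjunctions of literals. Each later class is defined by a conjunction of concepts $C$, $\exists r.C$ and $\neg\exists r.C$, where $C$ ranges over definitions from the previous round. Every union of final classes therefore has a definition of polynomial size with sharing. □

Giving each element a fresh *private* concept name makes the quotient trivial and does not affect solvability. Hence $\mathrm{Fit}(\psi)$ is in NP, and it is interreducible with the question whether a sample is solvable for some resolution. With private names, fillers of size $2|\Delta^{\mathcal I}|$ suffice. Our hardness results thus also hold for the size-bounded problem of Wu et al., with the bound as part of the input.

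Until Theorem 6.3, all sketches are layered. Let $d$ bound the role depth of all resolutions. A sample is *leveled* if its domain is partitioned into levels $0,\dots,d$, every edge leads from a level to the next, and all examples lie on level 0. Any sample can be *unfolded* into a leveled one on $\Delta^{\mathcal I}\times\{0,\dots,d\}$, by copying concept names and turning each edge $(a,b)$ into the edges $((a,i),(b,i+1))$. Unfolding does not affect solvability, because each hole is read on one level only.

Fix a resolution $\varphi$. An *$i$-type* is a set of subconcepts that occur in $\varphi$ at depth $i$, and $D_i$ is the set of $i$-types. Let $\alpha$ be a set of concept names of $\psi$, and let $\Theta\subseteq\Sigma_R\times D_{i+1}$, with $\Theta=\emptyset$ if $i=d$. We write $O_i(\alpha,\Theta)$ for the set of $i$-types obtained as follows:

- choose truth values for the holes of depth $i$;
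- make a concept name true iff it is in $\alpha$;
- make $\exists r.C$ true iff $C\in t$ for some $(r,t)\in\Theta$;
- make $\forall r.C$ true iff $C\in t$ for all $(r,t)\in\Theta$;
- evaluate the Boolean connectives and collect the true subconcepts.

For an element $a$, let $\alpha(a)$ be the set of concept names of $\psi$ that hold at $a$, and list its outgoing edges as $(r_1,b_1),\dots,(r_n,b_n)$. A *typing* of a leveled sample is a map $\tau$ such that

$$\tau(a)\in O_i\big(\alpha(a),\{(r_j,\tau(b_j)):j\le n\}\big)\tag{1}$$

for every $a$ on level $i$, with $\varphi\in\tau(a)$ on $P$ and $\varphi\notin\tau(a)$ on $N$. By induction from level $d$ upward, a leveled sample is solvable if and only if it has a typing.

**Definition 3.3** (Propagation). The procedure PROPAGATE unfolds the bisimulation quotient of its input and does the following for each resolution. Every element on level $i$ receives the list $D_i$, restricted at examples to the types with the correct label. A type is deleted from the list of $a$ or of a successor $b_j$ if no choice of types from the current lists, one for each position of (1), satisfies (1) with that type in that position. This is repeated until nothing changes. The procedure accepts if, for some resolution, no list becomes empty.

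Each deletion test scans the edges of $a$ and maintains the constant-size family of attainable sets $\Theta$, so the procedure runs in polynomial time. It never deletes the values of a typing, so it accepts all yes-instances.

**Theorem 3.4** (Dichotomy). *For every read-once sketch $\psi$, one of the following holds.*

*(i) PROPAGATE decides $\mathrm{Fit}(\psi)$, and a fitting completion with shared subconcepts can be computed in polynomial time whenever one exists.*

*(ii) $\mathrm{Fit}(\psi)$ is NP-complete.*

*There is an algorithm that, given $\psi$, outputs a case that holds.*

Sections 4 and 5 give the proof. One consequence is that a single sample on which PROPAGATE errs proves NP-completeness. In the following examples, all elements have private names.

**Example 3.5.** For $\exists r.X\sqcap\exists s.Y$, take a positive and a negative example that share two $r$-successors and two further $s$-successors. No completion separates them. Yet each type of each successor is compatible with either example on its own, so PROPAGATE accepts. Fitting is NP-complete.

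For $\exists r.\forall s.X$, take three elements. For each pair of them, add a positive example with two $r$-successors, each having one member of the pair as its only $s$-successor. Add also a negative example with one $r$-successor whose $s$-successors form the pair. Then $X$ must contain exactly one member of each pair. This is impossible, but PROPAGATE accepts, so one hole suffices for NP-completeness.

For $\exists r.X\sqcap\forall s.Y$, it is optimal to let $Y$ consist of the $s$-successors of positive examples, and then to make $X$ as large as the negative examples allow. Fitting is in P.

Table 1 summarizes our classification.

**Table 1: Complexity of $\mathrm{Fit}(\psi)$.**

| Sketches | Problems that arise | Reference |
|---|---|---|
| read-once | solved by arc consistency, or NP-complete | Theorem 3.4 |
| layered | in P or NP-complete; all finite-template CSPs | Theorem 6.1, Proposition 6.2 |
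| arbitrary, role depth 1 | all of NP | Theorem 6.3 |

## 4 FROM SKETCHES TO CONSTRAINTS

Condition (1) is a constraint on types, but an element cannot head two such constraints. We therefore represent a CSP variable by many elements, and we take its value to be the set of their types.

**Definition 4.1** (Template). For a resolution $\varphi$, the domain $B$ of $\mathbb B_\varphi$ is the disjoint union of the power sets $B_i=2^{D_i}$ for $0\le i\le d$. Its unary relations are the sets $B_i$ and

$$\mathrm{Pos}=\{U\in B_0:\varphi\in t\text{ for all }t\in U\},\qquad \mathrm{Neg}=\{U\in B_0:\varphi\notin t\text{ for all }t\in U\}.$$

For all $i$ and $\alpha$ and each word $r_1\cdots r_n$ of roles, with $n=0$ if $i=d$, it has a relation $R_{i,\alpha,r_1\cdots r_n}\subseteq B_i\times B_{i+1}^n$. This relation contains $(U;V_1,\dots,V_n)$ iff

$$U\cap O_i\Big(\alpha,\ \bigcup_{j}\{r_j\}\times T_j\Big)\neq\emptyset\quad\text{for all nonempty }T_1\subseteq V_1,\dots,T_n\subseteq V_n.$$

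We call the first position the *head*.

All resolutions of $\psi$ give templates with the same relation symbols. A union of nonempty subsets of $V$ is again one, so the following holds.

> $(\star)$ Whether $(U;V_1,\dots,V_n)$ lies in $R_{i,\alpha,r_1\cdots r_n}$ depends only on $i$, $\alpha$, $U$ and the set $\{(r_j,V_j):j\le n\}$.

**Lemma 4.2** (Translations). *There are polynomial-time maps, independent of the resolution $\varphi$, with the following properties.*

*(a) A leveled sample $S$ is mapped to an instance $\Gamma(S)$ that has a solution in $\mathbb B_\varphi$ iff $S$ is solvable for $\varphi$. A solution yields a typing in polynomial time.*

*(b) For any fixed bound on arities, an instance $\Gamma$ is mapped to a leveled sample that is solvable for $\varphi$ iff $\Gamma$ has a solution in $\mathbb B_\varphi$.*

*Proof.* (a) The variables are the elements. Each $a$ on level $i$ contributes the constraint $R_a(a;b_1,\dots,b_n)$, where $R_a=R_{i,\alpha(a),r_1\cdots r_n}$. Examples also contribute $\mathrm{Pos}(a)$ or $\mathrm{Neg}(a)$. A typing $\tau$ gives the solution $a\mapsto\{\tau(a)\}$. Given a solution $s$, choose $\tau(a)\in s(a)$ satisfying (1), from level $d$ upward. This is possible by the definition of $R_a$ with $T_j=\{\tau(b_j)\}$.

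(b) Every position of a relation determines a level. If some variable receives two levels, output an unsolvable sample. Otherwise, let $K$ bound $|D_i|$ for all $i$ and all resolutions. We construct a set $E_x$ of elements for each variable $x$, from level $d$ upward.

For each constraint $R_{i,\alpha,r_1\cdots r_n}(x;y_1,\dots,y_n)$ and each choice of sets $M_j\subseteq E_{y_j}$ with $1\le|M_j|\le K$, add a new element to $E_x$. It has the concept names $\alpha$ and, for each $j$, an $r_j$-edge to every member of $M_j$. If $\mathrm{Pos}(x)$ or $\mathrm{Neg}(x)$ is a constraint, label all of $E_x$ accordingly. Since $d$, $K$ and the arities are bounded, the sample has polynomial size.

Given a solution $s$, choose $\tau(a)\in s(x)$ for $a\in E_x$ as in (a), now with $T_j=\tau(M_j)$. Conversely, given a typing $\tau$, put $s(x)=\tau(E_x)$. The unary constraints hold. Consider any other constraint and nonempty sets $T_j\subseteq s(y_j)$. There are sets $M_j\subseteq E_{y_j}$ of size at most $K$ with $\tau(M_j)=T_j$. The type of the element created for this choice lies in the intersection required by Definition 4.1. □

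One resolution may be hard while another, easier one fits all the same samples. To account for this, fix an inclusion-minimal set $J$ of resolutions such that every $\mathbb B_\chi$ has a homomorphism to $\mathbb B_\varphi$ for some $\varphi\in J$. By minimality, there are no homomorphisms between the templates of distinct members of $J$.

**Definition 4.3** (Tame sketch). The sketch $\psi$ is *tame* if $\mathbb B_\varphi$ has a cyclic polymorphism for every $\varphi\in J$.

**Lemma 4.4** (Hardness). *Tameness of layered sketches is decidable. If $\psi$ is not tame, then $\mathrm{Fit}(\psi)$ is NP-complete.*

*Proof.* Let $p$ be a prime larger than all the domains. Let $\mathbb B'_\varphi$ retain the unary relations and those whose role word has length at most $|\Sigma_R|\,p^p$. Suppose that a map from $\mathbb B_\varphi^m$ to $\mathbb B_\chi$, with $m\le p$, violates a relation on some $m$ tuples. Delete every non-head position that repeats both the role and the $m$ entries of an earlier one. By $(\star)$, what remains is a violation of a retained relation. Thus the finite templates $\mathbb B'_\varphi$ have the same homomorphisms and $p$-ary polymorphisms as the full ones. By Proposition 2.1(a), tameness is decidable.

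Suppose that $\varphi\in J$ and that $\mathbb B_\varphi$ has no cyclic polymorphism. Then $\mathbb B'_\varphi$ has none of arity $p$, so $\mathrm{CSP}(\mathbb B'_\varphi)$ is NP-complete by Proposition 2.1(a,b). Let $\Gamma_0$ be $\mathbb B'_\varphi$ viewed as an instance. It has a solution in $\mathbb B_\varphi$, but in no other template from $J$. An instance $\Gamma$ therefore has a solution in $\mathbb B'_\varphi$ iff the disjoint union $\Gamma\uplus\Gamma_0$ has a solution in the template of some resolution. Lemma 4.2(b) completes the reduction. □

## 5 COMPLETENESS OF PROPAGATION

For general templates, cyclic polymorphisms do not make arc consistency complete; 2-colorability is a counterexample. We show that they do for read-once sketches. Fix a read-once resolution $\varphi$, its template $\mathbb B$, and a leveled sample $S$.

For a subconcept $C$, obtain $C^+$ by replacing each hole with $\top$ if it lies under an even number of negations in $C$, and with $\bot$ otherwise. Obtain $C^-$ by the opposite replacement. An $i$-type $t$ is *plausible* at an element $a$ on level $i$ if, for all subconcepts $C$ at depth $i$,

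$$a\in(C^-)^{\mathcal I}\ \Longrightarrow\ C\in t\ \Longrightarrow\ a\in(C^+)^{\mathcal I}.$$

Let $\mathrm{Pl}(a)$ be the set of these types.

**Lemma 5.1** (Neutral types).

*(a) If $\emptyset\neq T_j\subseteq\mathrm{Pl}(b_j)$ for all edges $(r_j,b_j)$ of $a$, then $O_i(\alpha(a),\bigcup_j\{r_j\}\times T_j)\subseteq\mathrm{Pl}(a)$. In particular, the types induced by any valuation are plausible.*

*(b) For each $1\le i\le d$ there is a valuation whose induced types $\nu(\cdot)$ have the following property. If $b$ is on level $i$ and $\Theta$ contains a pair $(r,t)$ with $t\in\mathrm{Pl}(b)$, then*

$$O_{i-1}(\alpha,\Theta\cup\{(r,\nu(b))\})=O_{i-1}(\alpha,\Theta).$$

*Proof.* (a) Let $t$ be a type in the given set. We prove both implications by induction on the Boolean structure of $C$. Names, constants and holes are immediate, and so are the connectives, since $(\neg C)^\pm=\neg C^\mp$. If $a$ satisfies $\exists r.C^-$, then some $r$-successor $b_j$ satisfies $C^-$. All types in the nonempty set $T_j$ then contain $C$, so $\exists r.C\in t$. If $\exists r.C\in t$, then $C$ belongs to a plausible type of an $r$-successor, which therefore satisfies $C^+$. Universal restrictions are dual.

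(b) The restrictions at depth $i-1$ occupy disjoint subtrees of $\varphi$. Since $\varphi$ is read-once, they have disjoint sets of holes. We can thus assign $\emptyset$ or $\Delta^{\mathcal I}$ to each hole so that $C$ becomes $C^-$ in every such $\exists r.C$, and $C^+$ in every such $\forall r.C$. In the first case, $C\in\nu(b)$ implies $C\in t$. In the second, $C\notin\nu(b)$ implies $C\notin t$. Adding $(r,\nu(b))$ therefore changes the truth value of no restriction. □

We now make the operations totally symmetric, one level at a time. An *$i$-system of arity $p$* assigns to each element $a$, on level $\ell$ say, an operation $g_a:B_\ell^p\to B_\ell$, subject to three conditions:

1. For each constraint $R(a_0,\dots,a_n)$ of $\Gamma(S)$, applying $g_{a_j}$ in position $j$ to any $p$ tuples of $R$ gives a tuple of $R$.
2. On the levels $\ell<i$, all $g_a$ are restrictions of one cyclic polymorphism of $\mathbb B$.
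3. On the levels $\ell\ge i$, every $g_a$ is totally symmetric.

**Lemma 5.2** (Symmetrization). *If $\mathbb B$ has a cyclic polymorphism, then there is an $i$-system of arity $p$ for every $1\le i\le d+1$ and every prime $p>|B|$.*

*Proof.* We use downward induction on $i$. For $i=d+1$, apply Proposition 2.1(a).

Let $i\le d$. Choose a cyclic polymorphism $f$ of arity $p$, and an $(i+1)$-system $(g_a)$ of prime arity $q\ge p|B|$. Let $g$ be the cyclic polymorphism that this system uses on levels $0,\dots,i$. Take $\nu$ from Lemma 5.1(b). For $a$ on a level $\ell\ge i$, define

$$h_a(V)=f\big(V\cap\mathrm{Pl}(a),\{\nu(a)\},\dots,\{\nu(a)\}\big).$$

For such $a$, the maps $h$ applied positionwise preserve $R_a$. Indeed, intersecting each entry of a tuple with its plausible types preserves $R_a$ by Lemma 5.1(a). The tuple of singletons given by $\nu$ lies in $R_a$, and $f$ is a polymorphism.

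For each nonempty $\mathcal U\subseteq B$, fix a $q$-tuple $\lambda(\mathcal U)$ over $\mathcal U$ in which every member of $\mathcal U$ occurs at least $p$ times. For $a$ on level $\ell$, define

$$g'_a(U^1,\dots,U^p)=\begin{cases}g(F,\dots,F),\text{ where }F=f(U^1,\dots,U^p),&\text{if }\ell<i,\\[2pt] g_a\big(h_a(\lambda(\{U^1,\dots,U^p\}))\big),&\text{if }\ell\ge i,\end{cases}$$

where $h_a$ is applied to each entry. Conditions 2 and 3 hold. Condition 1 holds for constraints that lie entirely on levels smaller than $i$. It remains to consider $R_a$ for $a$ on a level $\ell\ge i-1$. Let $\mathbf t^k=(U^k;V^k_1,\dots,V^k_n)\in R_a$ for $k=1,\dots,p$.

*Case $\ell\ge i$.* Each head value occurs at least $p$ times in $\lambda(\{U^1,\dots,U^p\})$. So there is a surjection $\pi:\{1,\dots,q\}\to\{1,\dots,p\}$ such that this tuple equals $(U^{\pi(1)},\dots,U^{\pi(q)})$. Apply the maps $h$ to $\mathbf t^{\pi(1)},\dots,\mathbf t^{\pi(q)}$, and then apply the $(i+1)$-system. The result lies in $R_a$, and its head is $g'_a(U^1,\dots,U^p)$. Since $g_{b_j}$ is totally symmetric and $\pi$ is surjective, its $j$-th further entry is $g'_{b_j}(V^1_j,\dots,V^p_j)$.

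*Case $\ell=i-1$.* Replace each position $j$ by $p$ positions $(j,1),\dots,(j,p)$, all with role $r_j$. For each $k$, form the tuple with head $U^k$ whose entry at $(j,l)$ is

$$V^k_j\cap\mathrm{Pl}(b_j)\ \text{ if }l=k,\qquad\{\nu(b_j)\}\ \text{ if }l\neq k.$$

This tuple lies in the relation for the longer role word. Shrinking non-head entries preserves membership, and the added entries have no effect by Lemma 5.1(b).

Apply $f$ to these $p$ tuples. Because $f$ is cyclic, we obtain the tuple

$$\Big(F;\ \big(h_{b_j}(V^l_j)\big)_{j\le n,\ l\le p}\Big),\qquad F=f(U^1,\dots,U^p),\tag{2}$$

which thus also lies in that relation.

Put $\lambda_j=\lambda(\{V_j^1,\dots,V_j^p\})$, indexed by $\mathbb Z_q$. Now replace each original position $j$ by $q$ positions $(j,m)$ with $m\in\mathbb Z_q$. For each $z\in\mathbb Z_q$, form the tuple with head $F$ and entry $h_{b_j}(\lambda_j(m+z))$ at $(j,m)$. It has the same set of role–entry pairs as (2), so by $(\star)$ it lies in the corresponding relation.

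Apply $g$ to these $q$ tuples. The head becomes $g(F,\dots,F)=g'_a(U^1,\dots,U^p)$. Since $g$ is cyclic and agrees with $g_{b_j}$, every position $(j,m)$ receives the value $g'_{b_j}(V^1_j,\dots,V^p_j)$. By $(\star)$ we may merge these positions, which gives the required tuple of $R_a$. □

The last step is the usual argument from total symmetry to arc consistency [Feder and Vardi, 1998, Dalmau and Pearson, 1999].

**Lemma 5.3** (Completeness). *If $\mathbb B$ has a cyclic polymorphism and $\Gamma(S)$ has arc consistent lists $\Lambda$, then $\Gamma(S)$ has a solution. For fixed $\varphi$, one can be computed from $\Lambda$ in polynomial time.*

*Proof.* Take a $1$-system whose arity $p$ exceeds $|B|$ times the largest constraint arity. For each $a$, choose $p$ tuples of $R_a$ within the lists so that each listed value appears at each corresponding position. Let $s(a)$ be the result of applying $g_a$ to their heads.

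If $b$ is on a level $\ell\ge1$, total symmetry shows that $s(b)$ is the value of $g_b$ on *every* $p$-tuple whose set of entries is $\Lambda(b)$. Applying the system to the tuples chosen for $a$ therefore gives $(s(a);s(b_1),\dots,s(b_n))\in R_a$. The unary constraints hold because they hold on the lists and the system preserves them.

For the algorithm, make the choices of $f$, $q$, $\lambda$ and of the constant valuations $\nu$ in Lemma 5.2 independently of $S$. Then $g_a$ depends on $a$ only through its *profile*: its level, and the truth values at $a$ of the concepts obtained from subconcepts of $\varphi$ by replacing holes with $\top$ or $\bot$. On levels $\ell\geq1$, the solution is thus read from a table indexed by profiles and lists, and the table depends only on $p$. There are finitely many possible tables, so one of them occurs for infinitely many $p$. That table works for all samples. The elements on level 0 can then be treated separately, by trying all values. □

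*Proof of Theorem 3.4.* By Lemma 4.4, tameness is decidable and its failure gives case (ii). Let $\psi$ be tame, and suppose that PROPAGATE accepts with resolution $\chi$ on the unfolded quotient $S$. Replacing each remaining type $t$ by $\{t\}$ gives arc consistent lists for $\Gamma(S)$ over $\mathbb B_\chi$. Their images under a homomorphism to $\mathbb B_\varphi$, with $\varphi\in J$, are again arc consistent. Lemmas 5.3, 4.2(a) and 3.2 produce a fitting completion in polynomial time. As PROPAGATE accepts all yes-instances, case (i) holds. □

This proof does not use the algorithms of Proposition 2.1(c).

## 6 SHARED HOLES

An expert may know that two unknown fillers coincide, as in $\exists r.X\sqcap\forall s.X$. We now determine what such knowledge costs. In this section, *equivalent* means interreducible by polynomial-time Turing reductions.

**Theorem 6.1** (Layered sketches). *Let $\psi$ be layered. Then $\mathrm{Fit}(\psi)$ is in P if $\psi$ is tame, and NP-complete otherwise.*

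The remaining difficulty is that constraints of unbounded arity are too large to list. Bulatov et al. [2026] and Kalampakas [2026] give algorithms for constraints described by automata, under several particular kinds of polymorphism. We need arbitrary cyclic ones, for a fixed automaton. The states of the universal automaton of Conway [1971] provide a suitable finite template.

*Proof.* By Lemmas 4.2(a) and 4.4, it suffices to solve instances over $\mathbb B=\mathbb B_\varphi$ in polynomial time when $\mathbb B$ has a cyclic polymorphism $f$, say of arity $p$.

Write each tuple $(U;V_1,\dots,V_n)\in R_{i,\alpha,r_1\cdots r_n}$ as the word $((i,\alpha),U)(r_1,V_1)\cdots(r_n,V_n)$. Call its sequence of first components its *shape*. By $(\star)$, these words form a regular language $L$. It is closed under applying $f$ letterwise to words of equal shape. For a set $W$ of words, let

$$\mathrm{cl}(W)=\{u: uv\in L\text{ for all }v\text{ with }Wv\subseteq L\}.$$

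This is a closure operator. It satisfies $\mathrm{cl}(W)c\subseteq\mathrm{cl}(Wc)$ for each letter $c$, and $W\subseteq L$ implies $\mathrm{cl}(W)\subseteq L$. Closed sets are unions of Myhill–Nerode classes, so they form a finite family $\mathcal Q$.

Define a template on $B\uplus\mathcal Q$ with the unary relations $B_i$, Pos and Neg, and with

$$\mathrm{Init}=\{W:\varepsilon\in W\},\quad \mathrm{Fin}=\{W:W\subseteq L\},\quad \mathrm{Step}_\xi=\{(W,U,W'):W\,(\xi,U)\subseteq W'\},$$

where $W,W'\in\mathcal Q$ and $U\in B$. Replace each constraint of shape $\xi_1\cdots\xi_m$ on $x_1,\dots,x_m$ by $\mathrm{Init}(z_0)$, $\mathrm{Fin}(z_m)$ and the constraints $\mathrm{Step}_{\xi_j}(z_{j-1},x_j,z_j)$, with fresh variables $z_j$. In any solution, $z_j$ contains the prefix of length $j$ of the assigned word, so that word is in $L$. Conversely, for a word in $L$, the closures of its prefixes satisfy the chain.

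It remains to find a cyclic polymorphism of this finite template. On $B$, use $f$. On $\mathcal Q$, map $(W_1,\dots,W_p)$ to $\mathrm{cl}(f[\bar W])$, where

$$f[\bar W]=\{f(u_1,\dots,u_p):u_k\in W_k,\text{ all of equal shape}\}.$$

On mixed arguments, use a fixed constant. This operation is cyclic and preserves the unary relations. If $W_k(\xi,U_k)\subseteq W'_k$ for all $k$, then $f[\bar W]\,(\xi,f(\bar U))\subseteq f[\bar W']$. Taking closures shows that $\mathrm{Step}_\xi$ is preserved. Proposition 2.1(c) now applies. □

This dichotomy in turn implies the one for CSPs.

**Proposition 6.2** (All CSPs). *For every template $\mathbb A$ with finitely many relations, there is a layered sketch $\psi$ such that $\mathrm{Fit}(\psi)$ is equivalent to $\mathrm{CSP}(\mathbb A)$.*

*Proof.* Use a hole $X_c$ for each value $c$, a concept name $A_R$ for each relation $R$, and roles $r_1,r_2,\dots$ up to the largest arity. Put $V_c=X_c\sqcap\bigsqcap_{c'\neq c}\neg X_{c'}$ and

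$$\psi=Z\sqcap\bigsqcap_R\Big(\neg A_R\sqcup\bigsqcup_{\bar c\in R}\ \bigsqcap_l\forall r_l.V_{c_l}\Big).$$

Given an instance, represent each constraint $R(x_1,\dots,x_k)$ by a positive example in $A_R$ with an $r_l$-edge to $x_l$ for each $l$. The sample is solvable iff the instance has a solution.

Conversely, take a sample with $P\cap N=\emptyset$. Setting $Z=P$ disposes of the negative examples. For each positive example $a$ and each $A_R$ true at $a$, create a constraint $R(x_1,\dots,x_k)$ on new variables. Treat the elements as variables too, and identify $x_l$ with every $r_l$-successor of $a$. Since the $V_c$ are pairwise disjoint, this instance has a solution iff the sample is solvable. □

For 2-colorability this sketch is tractable, but PROPAGATE accepts the encoding of a triangle. Theorem 3.4 therefore does not extend to layered sketches unless P = NP. Without layering, the dichotomy itself is lost.

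**Theorem 6.3** (All of NP). *From any nondeterministic Turing machine with a polynomial clock, one can construct a sketch $\psi$ of role depth 1, with only Type-0 holes, such that $\mathrm{Fit}(\psi)$ is equivalent to the language of the machine.*

The proof is in Appendix A.

**Corollary 6.4.** *If $\mathrm P\neq\mathrm{NP}$, then some $\mathrm{Fit}(\psi)$ is neither in P nor NP-complete, and it is undecidable whether $\mathrm{Fit}(\psi)$ is in P.*

*Proof.* The first claim follows from the theorem of Ladner [1975]. For the second, let $T$ be a Turing machine. Consider the satisfiable formulas $x$ such that $T$ halts on empty input within $|x|$ steps. This language is NP-complete if $T$ halts, and empty otherwise. □

## 7 NOISY EXAMPLES

When no completion fits, it is natural to minimize the number of misclassified examples. Let $\varphi$ be read-once with only Type-0 holes. No completion accepts an element outside $\varphi^+$ or rejects one in $\varphi^-$. Call $\varphi$ *conflict-free* if these are the only obstacles: every leveled sample with $P\cap N=\emptyset$, $P\subseteq(\varphi^+)^{\mathcal I}$ and $N\cap(\varphi^-)^{\mathcal I}=\emptyset$ is solvable. For instance, $A\sqcap X$ is conflict-free and $\exists r.X$ is not.

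We use the following result of Dinur et al. [2005]. For every $\delta>0$ there is a $k$ such that it is NP-hard to distinguish $k$-uniform hypergraphs on $n$ vertices that have a vertex cover of size at most $\delta n$ from those with no independent set of size greater than $\delta n$.

**Theorem 7.1** (Error minimization). *If $\varphi$ is conflict-free, a completion with the fewest errors can be computed in polynomial time. Otherwise, the least number of errors is NP-hard to approximate within any constant factor.*

*Proof.* Suppose that $\varphi$ is conflict-free. Give each bisimulation class the label forced by $\varphi^+$ or $\varphi^-$ if there is one, and its majority label otherwise. No completion does better. These labels are attainable, and a completion attaining them can be found by Theorem 3.4 once we know that $\varphi$ is tame. To avoid that step, we construct a valuation directly.

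Let $v^+$ and $v^-$ be the constant valuations that turn $\varphi$ into $\varphi^+$ and $\varphi^-$. Group the elements on level $i$ of the unfolded quotient by their bisimulation type of depth $d-i$ over the symbols of $\varphi$, and on level 0 also by their chosen label. Merging the groups gives a leveled sample of bounded size, which is solvable by assumption. Solve it by exhaustive search and pull the valuation back. The merging map is a bisimulation for the symbols of $\varphi$, so the resulting valuation attains the chosen labels. Lemma 3.2 gives the completion.

Now let $S$ witness that $\varphi$ is not conflict-free; we may assume $d\ge1$. To *shield* an example $a$, add a new copy of levels $1,\dots,d$ of $S$, and link $a$ also to the copies of its successors. If all examples are shielded, the sample is solvable. Indeed, use the valuation of Lemma 5.1(b) for $i=1$ on the original levels. Use $v^+$ on each positive example and its copy of the levels, and $v^-$ on each negative example and its copy. The original successors then have no effect.

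Shielding the examples one at a time, we find an unsolvable sample $S'$ and an unshielded example $a$ whose shielding makes it solvable. Assume that $a$ is positive; the other case is symmetric. Since $\varphi$ is monotone or antitone in each hole, the solving valuation may be taken to be $v^+$ on $a$ and on its new copy of the levels. Let $v$ be its restriction to $S'-a$. Let $m$ be the number of examples of $S'$, and let $K$ be the number of valuations of $S'-a$.

Given a hypergraph on $n$ vertices, take a copy of $S'-a$ for each vertex. For each hyperedge, add $n$ copies of $a$, each linked to the successors of $a$ in the copies of all vertices of that hyperedge. Give all elements private names.

Suppose there is a vertex cover of size at most $\delta n$. Use $v^+$ on its vertex copies and on all copies of $a$, and use $v$ elsewhere. Each copy of $a$ sees its successors under $v^+$, and possibly also under $v$, so it is accepted. There are at most $m\delta n$ errors.

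Conversely, suppose that a valuation makes fewer than $n/2$ errors. Then more than $n/(2K)$ vertex copies are free of errors and carry the same valuation. A hyperedge among them would have a correctly classified copy of $a$, and this would solve $S'$. So these vertices form an independent set.

For $\delta\le1/(2K)$ we obtain a gap of $1/(2m\delta)$, which can be made arbitrarily large. □

## 8 CONCLUSION AND FUTURE WORK

We classified concept sketches by the complexity of fitting them. For the sketches of Wu et al. [2026], a single propagation procedure covers every tractable case, unless P = NP. The reason is that a successor can be duplicated without its parent noticing. Repeating holes removes this property and brings in all finite-template CSPs, and sharing holes across depths brings in all of NP.

Our completions need not be small, so the sample bounds of Wu et al. do not apply to them. They show that a sketch is consistent with the data, after which bounded fitting can search for a small completion. Our test for tameness is exhaustive, and its exact complexity is open. It is also open whether the dichotomy holds for a fixed finite set of concept names, or with inverse roles. Number restrictions are a further natural case, since they can detect neutral copies.

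## A PROOF OF THEOREM 6.3

We mark well-formed grids in the input and simulate a machine only on those. This plan follows the non-dichotomy proofs of Feder and Vardi [1998] and Lutz and Wolter [2017], which use features such as inequality or functional roles. We have neither, and use 3-colorings to detect paths that fail to close.

**Grids.** We use roles $\mathsf e,\mathsf w,\mathsf n,\mathsf s$. For a word $u$ of roles, $x\cdot u$ is the set of endpoints of $u$-paths from $x$. A *grid* in a sample is a subset of $P$ that is closed under successors and on which the roles are exactly the east, west, north and south neighbor relations of a finite rectangle. A grid is the set reachable from any of its elements. Hence distinct grids are disjoint, and all grids can be found in polynomial time.

Let $H$ be the conjunction of $\forall\mathsf w.\exists\mathsf e.\top$, $\forall\mathsf s.\exists\mathsf n.\top$ and the concepts

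$$(\exists r'.\top\sqcap\forall r.\exists r'.\top)\sqcup(\forall r'.\bot\sqcap\forall r.\forall r'.\bot)$$

for $(r,r')\in\{(\mathsf w,\mathsf s),(\mathsf w,\mathsf n),(\mathsf s,\mathsf w),(\mathsf s,\mathsf e)\}$. These say that an $r$-step does not change whether an $r'$-successor exists. Let $\mathcal W=\{\mathsf{ew},\mathsf{we},\mathsf{ns},\mathsf{sn},\mathsf{nesw}\}$.

Call $x$ *flat* if $x\in P\cap H^{\mathcal I}$ and $x\cdot u\subseteq\{x\}$ for all $u\in\mathcal W$. All elements of a grid are flat. Let $M^*$ be the least set that contains each flat element whose $\mathsf w$- and $\mathsf s$-successors all lie in $M^*$.

**Lemma A.1.** *If $c\in M^*$ has no $\mathsf e$-successor and no $\mathsf n$-successor, then $c$ lies in a grid.*

*Proof.* Let $\Omega\subseteq M^*$ be the set reachable from $c$ by $\mathsf w$ and $\mathsf s$. Since $M^*$ is generated inductively, these edges form no cycle in $\Omega$.

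Let $x\in\Omega$ and $y\in x\cdot\mathsf w$. Then $\emptyset\neq y\cdot\mathsf e\subseteq x\cdot\mathsf{we}\subseteq\{x\}$, and so $x\cdot\mathsf w\subseteq y\cdot\mathsf{ew}\subseteq\{y\}$. Thus $\mathsf w$ is a partial function on $\Omega$, and $\mathsf e$ undoes it. The same holds for $\mathsf s$ and $\mathsf n$.

By $H$, each of $x\cdot\mathsf{ws}$ and $x\cdot\mathsf{sw}$ is nonempty exactly when $x$ has both a $\mathsf w$- and an $\mathsf s$-successor. In that case, let $x\cdot\mathsf{ws}=\{z\}$. Then $x\cdot\mathsf{sw}=z\cdot\mathsf{nesw}\subseteq\{z\}$, so the two functions commute.

Let $\xi(x)$ and $\eta(x)$ be the numbers of consecutive $\mathsf w$-steps and $\mathsf s$-steps possible from $x$. By $H$, commutation and induction on $\xi(x)$, an $\mathsf s$-step preserves $\xi$. Likewise, a $\mathsf w$-step preserves $\eta$. Hence $\Omega$ consists of the pairwise distinct elements $c\cdot\mathsf w^i\mathsf s^j$ with $i\le\xi(c)$ and $j\le\eta(c)$.

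For $i>0$, the only $\mathsf e$-successor of such an element is its east neighbor. For $i=0$ there is none, by $H$ and the choice of $c$. The argument for $\mathsf n$ is symmetric. So $\Omega$ is a grid. □

**Detecting open paths.** Using holes $X_{u,k}$, and writing $\exists u$ for a chain of existential restrictions, put

$$\mathit{Open}=\bigsqcup_{u\in\mathcal W}\ \bigsqcup_{k=1}^3\big(X_{u,k}\sqcap\exists u.\neg X_{u,k}\big).$$

Under every valuation, $\mathit{Open}$ is false at each $x$ with $x\cdot u\subseteq\{x\}$ for all $u\in\mathcal W$. Under some valuation, it is true at all other elements. To see this, fix $u$, and let each $x$ with $x\cdot u\not\subseteq\{x\}$ select one element of $x\cdot u\setminus\{x\}$. The selections form a loopless graph with at most one cycle in each component. It has a proper 3-coloring, and we take the $X_{u,k}$ to be the color classes.

**Computations.** Let $L\subseteq\{0,1\}^*$ be the given language. By the standard simulation, we may assume that the machine has one one-way infinite tape and is oblivious. That is, its head movements and its polynomial halting time depend only on the input length.

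A grid encodes an input $x$ as follows. Take the longest initial segment of its bottom row that lies in a concept name $A$, and read off bits according to a concept name $A'$. Use holes for tape symbols and for head markers, where a marker records the state and the transition chosen. Let $\mathit{Run}$ express the usual tableau conditions:

- each cell has exactly one symbol and at most one marker, whose transition applies to that symbol;
- the bottom row holds the initial configuration on $x$;
- each other cell follows from the at most three cells beneath it;
- no marker is rejecting.

An accepting configuration repeats, and a head that leaves the grid on the east disappears. All these conditions refer to boundedly many neighbors, so on grids they are expressible in $\mathcal{ALC}$.

Call a grid *large* if it accommodates all time steps and head positions for its input $x$. By obliviousness, this can be checked in polynomial time. On a large grid, $\mathit{Run}$ can be made true everywhere iff $x\in L$. On any other grid it can always be made true, because the halting step is never represented.

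**The sketch.** With further holes $M$ and $G$, let $\chi$ be the conjunction of

$$\begin{aligned}&(H\sqcap\neg\mathit{Open}\sqcap\forall\mathsf w.M\sqcap\forall\mathsf s.M)\to M,\\ &(M\sqcap\forall\mathsf e.\bot\sqcap\forall\mathsf n.\bot)\to G,\\ &G\to(\mathit{Run}\sqcap\forall\mathsf w.G\sqcap\forall\mathsf s.G).\end{aligned}$$

To reduce the role depth to 1, introduce a hole $Y_E$ for each restriction $E=\mathsf Q r.C$ in $\chi$, where $\mathsf Q\in\{\exists,\forall\}$. Let $\widehat C$ result from $C$ by replacing its outermost restrictions with their holes. With one more hole $Z$, define

$$\psi=Z\sqcap\widehat\chi\sqcap\bigsqcap_{E=\mathsf Qr.C}\big(Y_E\leftrightarrow\mathsf Qr.\widehat C\big).$$

We claim that a sample is solvable for $\psi$ iff $P\cap N=\emptyset$ and the input of every large grid belongs to $L$.

(⇒) Clearly $P\cap N=\emptyset$. A grid lies in $P$ and is closed under successors, so the equivalences force $\chi$ to hold throughout it. On the grid, $H$ is true and $\mathit{Open}$ is false. The first implication spreads $M$ from the southwest corner to the whole grid. The second makes $G$ true at the northeast corner, and the third then forces $\mathit{Run}$ everywhere. If the grid is large, its input is therefore in $L$.

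(⇐) Choose the colorings described above. Put $M=M^*$ and $Z=P$, and let $G$ be the union of all grids. Satisfy $\mathit{Run}$ on each grid separately, which is possible because grids are disjoint. On $P$, the first implication holds by the definition of $M^*$, the second by Lemma A.1, and the third by the choice of $G$. Finally, interpret each $Y_E$ as the extension of $E$. Then $\psi$ holds exactly on $P$.

By the claim and Lemma 3.2, $\mathrm{Fit}(\psi)$ is decided in polynomial time with one query to $L$ for each large grid of the quotient. Conversely, $x\in L$ iff some completion fits the sample that consists of one large grid for $x$, with all elements positive and privately named. □
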